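# QUASICONVEXITY AND THE LIMITS OF LEARNING WITH LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cho and Libgober (2025) study a monopolist who learns the optimal price by recursively fitting a line to a non-linear demand curve, and ask when the method converges in other optimization problems. We study their recursion with several instruments and several unknown outcomes. We consider smooth problems in which the first-order approach is valid for the true and the fitted models, and the marginal value of the outcome does not vanish. If the objective is quasiconvex in the outcome, the recursion with small experiments and gains learns the optimum, uniformly over compact sets of such problems. With two or more instruments, this condition is sharp. If it fails at a single point that is a nondegenerate optimum of some linear model, we construct an action set and an outcome function with a strictly concave payoff that trap the learner. From an open set of initial models, with probability close to one, his action never settles and his payoff stays near the worst feasible payoff. In particular, a multiproduct monopolist with convex costs learns in all such problems if and only if his marginal costs are constant.

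KEYWORDS. Misspecified learning, Linear models, Quasiconvexity, Stochastic approximation, Non-convergence, Multiproduct monopoly

## 1. INTRODUCTION

A decision maker knows his objective but not how his action determines the outcome. He fits a linear model, optimizes against it, experiments a little, and updates. Cho and Libgober (2025) show that a recursion of this kind is $\epsilon$ dominant for a patient single-product monopolist: it is nearly optimal against every demand curve in a non-parametric class. Their last section argues that the idea applies whenever the first-order approach is valid, since a linear model can match the level and the slope of any smooth function. Their general result, Proposition 5.2, assumes that the estimates converge. They leave the conditions for convergence to be found problem by problem.

We show that one property of the known objective governs how far their recursion extends: quasiconvexity in the unknown outcome. We work with regular environments, in which the first-order approach is valid and the marginal value of the outcome is nonzero.

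If the objective is quasiconvex in the outcome, the recursion learns the optimum in every regular environment. With one unknown outcome the condition is automatic, so convergence need not be assumed.

The main contribution is the converse. Suppose that there are at least two instruments, and that quasiconvexity fails at a point that is a nondegenerate optimum of some linear model. We construct a regular environment whose true payoff is strictly concave. The optimum is the only steady state of the mean dynamics, and it is locally stable. Yet from an open set of initial models, with small experiments and gains, the learner very likely keeps moving forever among actions whose payoffs are near the bottom of the feasible range.

The boundary runs close to the original model. A monopolist with one product and any smooth cost function is on the good side. So is a monopolist with many products and constant marginal costs. A monopolist with two products and quadratic costs is not, even if his goods are substitutes that obey the law of demand.

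Besbes and Zeevi (2015) showed that refitting a linear model to recent data suffices for single-product pricing, under a curvature condition on demand. Light and Wang (2026) study competing sellers who refit local linear models, and obtain convergence under conditions on demand. The principle that matching levels and slopes makes steady states satisfy the true first-order condition is older. In process control it goes back to Roberts (1979), and Marchetti, Chachuat, and Bonvin (2009) give a local stability analysis. We know of no earlier characterization of the objectives for which the recursion converges globally.

It is well known that misspecified learning can cycle (Nyarko (1991), Esponda, Pouzo, and Yamamoto (2021)). Nyarko's example has no pure steady state. Here the best response is unique and continuous, and the unique steady state is optimal and passes the local stability test of Evans and Honkapohja (2001). The failure is invisible to equilibrium analysis.

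We borrow three techniques. The passage from differential equations to the recursion follows Benaïm (1999). Differentiating a value function along the dynamics is familiar from best response dynamics (Hofbauer and Sorin (2006)). The trap is a relaxation oscillation, whose slow phase we treat by the classical method of Tikhonov. We prove the versions that we need.

Section 2 describes the problem and states the result. Section 3 constructs the trap. Section 4 explains the argument informally, and Section 5 discusses its scope. The proofs are in the appendix.

## 2. DESCRIPTION

2.1. **Objective.** An action $p\in\mathbb R^d$ generates an expected outcome $\psi(p)\in\mathbb R^k$. The decision maker knows a $C^2$ objective $W(q,p)$ but does not know $\psi$. His payoff is
$$\Pi(p)=W(\psi(p),p).$$
A *linear model* is an affine map $L:\mathbb R^d\to\mathbb R^k$, identified with its coefficients. Its perceived payoff is $\Pi_L(p)=W(L(p),p)$. The *tangent model* at $p$ is $T_p(p')=\psi(p)+D\psi(p)(p'-p)$.

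We call a pair $(q,p)$ a *plan*. Throughout, $\Omega$ is an open set of plans on which the gradient $W_q$ is nonzero. For a monopolist, it is the set of plans with positive quantities and positive margins.

**Definition 2.1.** *$W$ is quasiconvex in the outcome at a plan if, at that plan,*
$$f\cdot W_q=0\quad\Longrightarrow\quad f^\top W_{qq}f\ge 0\qquad\forall f\in\mathbb R^k. \tag{Q}$$
*A plan $(q,p)$ is supportable if some linear model with $L(p)=q$ has $\nabla\Pi_L(p)=0$ and $\nabla^2\Pi_L(p)$ negative definite.*

Condition (Q) is the usual second-order form of quasiconvexity. If $k=1$, it holds on all of $\Omega$.

2.2. **Environments.** An environment $(K,\mathcal B,\psi)$ consists of a compact convex action set $K\subset\mathbb R^d$, a compact convex set $\mathcal B$ of linear models, and a $C^2$ function $\psi:\mathbb R^d\to\mathbb R^k$.

**Definition 2.2.** *An environment is regular if the following conditions hold.*

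- (R1) *For each $L\in\mathcal B$, $\nabla^2\Pi_L$ is negative definite on $K$, and the maximizer $b(L)$ of $\Pi_L$ on $K$ satisfies $(L(b(L)),b(L))\in\Omega$.*
- (R2) *$T_p\in\operatorname{int}\mathcal B$ for all $p\in K$.*
- (R3) *Exactly one $p^*\in K$ satisfies $\nabla\Pi(p^*)\cdot(p-p^*)\le0$ for all $p\in K$. It is interior, and $\nabla^2\Pi(p^*)$ is negative definite.*

These are multidimensional counterparts of Definition 5.1 and conditions (5.31), (5.32) and (5.34) of Cho and Libgober (2025).

2.3. **Algorithm.** In period $t$, the decision maker computes $b_t=b(L_{t-1})$ and plays $p_t=b_t+\sigma\xi_t$. The experiments $\xi_t$ are i.i.d., bounded and independent of the past, with mean zero and identity covariance. He observes $q_t=\psi(p_t)+\varepsilon_t$. The noise is bounded by a fixed constant and has mean zero given the past and $p_t$. He updates by
$$L_t=L_{t-1}+a_tU_t,\qquad U_t(p)=\big(q_t-L_{t-1}(p_t)\big)\Big(1+\frac{\xi_t\cdot(p-b_t)}{\sigma}\Big), \tag{2.1}$$
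where $a_t=(t+t_0)^{-\omega}$ and $\omega\in(0,1]$ is fixed. An update that leaves $\mathcal B$ is returned to $\mathcal B$ by an arbitrary rule. For $d=k=1$ and $W=pq$, this is the recursion (3.18)–(3.19) of Cho and Libgober (2025), with the matrix inverse written out.

2.4. **Main Result.**

**Theorem 2.3.**

(1) *Suppose that* (Q) *holds on $\Omega$. Fix $K$, $\mathcal B$ and $L_0\in\operatorname{int}\mathcal B$. Let $\Psi$ be a set of outcome functions, compact in the $C^2$ norm on a compact neighborhood of $K$, such that every $(K,\mathcal B,\psi)$ is regular. Let $\mu,\lambda>0$. For all small $\sigma>0$, and then all large $t_0$, there is $\bar t$ such that*
$$\mathbb P\big(|b_t-p^*|+|L_{t-1}(b_t)-\psi(p^*)|\le\mu\ \ \forall t\ge\bar t\big)\ge1-\lambda\qquad\forall\psi\in\Psi.$$

(2) *Suppose that $d\ge2$ and that* (Q) *fails at a supportable plan in $\Omega$. For every $\mu>0$, there are a regular environment, with $\psi\in C^\infty$ and $\nabla^2\Pi$ negative definite on $K$, and a nonempty open set of initial models with the following property. Let $\lambda>0$. For all small $\sigma>0$, and then all large $t_0$, with probability at least $1-\lambda$, the sequence $b_t$ stays in $\operatorname{int}K$, does not converge, and satisfies*
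$$\Pi(b_t)-\min_K\Pi\le\mu\big(\max_K\Pi-\min_K\Pi\big)\qquad\forall t\ge1. \tag{2.2}$$

*Proof.* See Appendix A. □

Thus, if $d\ge2$ and the plans in $\Omega$ are supportable, (Q) is necessary and sufficient for learning in all regular environments.

In part (1), the expected discounted average payoff at discount factor $\delta$ is at least $\Pi(p^*)-O(\mu+\lambda+\sigma+1-\delta^{\bar t})$, uniformly over $\Psi$. This is $\epsilon$ dominance for a patient decision maker. In part (2), patience is of no use.

**Corollary 2.4.** *Consider a monopolist with $d$ products and a $C^2$ cost function, so that $W=p\cdot q-C(q)$. Let $\Omega=\{q\gg0,\ p\gg\nabla C(q)\}$.*

(a) *If $d=1$, or if $C$ is concave, part* (1) *applies.*

(b) *If $d\ge2$ and $C$ is convex but not affine on the positive orthant, part* (2) *applies.*

(c) *If $d=2$ and $C(q)=|q|^2/2$, the demand in part* (2) *can be chosen so that, on $K$, quantities are positive, cross-price effects are positive, and $D\psi+D\psi^\top$ is negative definite.*

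Part (2) also applies to a policy maker with quadratic loss $W=-|q|^2$ and $k>d\ge2$ targets. Any plan with $q\ne0$ violates (Q), and is supported by a slope matrix whose columns are independent and orthogonal to $q$.

## 3. CONSTRUCTION

3.1. **Mean Dynamics.** Taylor expansion of $\psi$ in (2.1) gives
$$\mathbb E_{t-1}U_t=T_{b_t}-L_{t-1}+O(\sigma). \tag{3.1}$$
We therefore study
$$\dot L=T_{b(L)}-L. \tag{3.2}$$
Write $b=b(L)$, and let $r=\psi(b)-L(b)$ and $g=D\psi(b)-DL$ be the errors in the level and the slope. Then, wherever $b$ is differentiable,
$$\tfrac{d}{d\tau}DL=g,\qquad \tfrac{d}{d\tau}L(b)=r+DL\,\dot b,\qquad \dot r=-r+g\dot b,\qquad \dot g=-g+D^2\psi(b)\dot b. \tag{3.3}$$

3.2. **A Canonical Objective.** Write the action as $x\in\mathbb R^d$ and the first two outcomes as $(y,z)$. Let $e_1,\dots,e_d$ be the unit vectors, and let $P=I-e_2e_2^\top$. Consider
$$W^0=y-\tfrac12z^2-\tfrac12x^\top Px. \tag{3.4}$$
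Section A.7 shows that every objective in part (2) looks like $W^0$ after magnification.

Given smooth functions $\Pi$ and $Z$, let the true outcomes be
$$z=Z(x),\qquad y=Y(x):=\Pi(x)+\tfrac12Z(x)^2+\tfrac12x^\top Px, \tag{3.5}$$
and let any further outcomes be zero. The true payoff is then $\Pi$, whatever $Z$ we choose.

Let $\gamma$ and $s$ be the fitted slopes of $y$ and $z$. If $s_2>0$, the matrix $H(s)=P+ss^\top$ is positive definite. The unconstrained best response $b$ is determined by $\gamma=\zeta s+Pb$, where $\zeta$ is the fitted value of $z$ at $b$. In the canonical problem we write $r=Z(b)-\zeta$ and $g=\nabla Z(b)-s$, and subscripts on $b$ denote coordinates. Differentiating the first-order condition and using $\dot\gamma=\nabla Y(b)-\gamma$ gives the closed system
$$H(s)\dot b=\nabla\Pi(b)+rg,\qquad \dot s=g,\qquad \dot r=-r+g\cdot\dot b. \tag{3.6}$$

3.3. **A Reference Path.** Take $\Pi=0$ and $Z=1-x_1+2x_2$, and start (3.6) at $(b,s,r)=(0,e_2,1)$. Then $g=e^{-\tau}(e_2-e_1)$. With $\vartheta=e^{-\tau}/(2-e^{-\tau})$, substitution gives
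$$\dot b=r(-\vartheta e_1+\vartheta^2e_2),\qquad \dot r=r\big(-1+e^{-\tau}(\vartheta+\vartheta^2)\big). \tag{3.7}$$
Hence $0<r\le e^{1-\tau}$, $\dot b_1<0$ and $\dot b_2>0$. The action converges to a point $\hat x$ in the plane of the first two coordinates, with $\hat x_2>0$ and $\hat x_1=-\ell<0$. Let $2w_0$ be the value of $b_2$ at the moment when $b_1=-\ell/8$.

3.4. **The Trap.** Let $\kappa>0$ be small. Choose smooth functions of one variable as follows.

- $\phi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, is convex on $(-\infty,\frac12]$, and has $\phi(\frac12)=\frac12$.
- $h_0$ is positive, and $h_0(x_1)=1-x_1$ for $x_1\le\frac12$.
- $w$ takes values in $[\kappa^2,w_0]$, equals $w_0$ for $x_1\le-\ell/2$, and equals $\kappa^2$ for $x_1\ge-\ell/4$.

Put $h(x)=h_0(x_1)+x_2$ and
$$Z(x)=x_2+h(x)\,\phi\big(x_2/w(x_1)\big). \tag{3.8}$$
Then $\partial_2Z\ge1$ everywhere. The function $Z$ climbs a step in the strip $0\le x_2\le w(x_1)$. The step is gradual on the left and abrupt on the right.

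Let $v=e_1\cos\alpha+e_2\sin\alpha$, $x^\parallel=v\cdot x$ and $x^\perp=x-x^\parallel v$. The payoff is a gently rising concave ridge,
$$\Pi(x)=\kappa\big(x^\parallel-\tfrac J2|x^\perp|^2\big). \tag{3.9}$$

**Proposition 3.1.** *There are $\alpha,J,\kappa>0$, $T\ge1$, and a closed ball $A$ centered at $(-\ell v/4,e_2,0)$ with the following properties. Every solution of* (3.6) *for* (3.8)–(3.9) *that starts in $A$ is in the concentric ball of half the radius at some time in $[1,T]$. Before that time it visits both $\{|b|\le\ell/20\}$ and $\{b_1\le-\ell/2\}$. All these arcs lie in a compact subset of $\{s_2\ge\frac12\}$.*

## 4. HEURISTICS

4.1. **The Value of the Model.** Let $V=\max_K\Pi_L$ be the payoff that the learner expects, and let $H=-\nabla^2\Pi_L(b)$. At interior best responses, (3.2) implies
$$\ddot V+\dot V=\dot b^\top H\dot b+r^\top W_{qq}r,\qquad \dot V=W_q\cdot r.$$
Under (Q), the right side of the first equation is nonnegative whenever $\dot V=0$. Expectations may fall and then rise, but they cannot rise and then fall. This forces convergence.

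4.2. **Attraction to Errors.** The first equation of (3.6) says that the action climbs the gradient of the true payoff *plus half the squared forecast error*. The learner values changes in $z$ at its forecast level. If he underestimates $z$, he underestimates its marginal cost. He is then too willing to move in a direction in which $z$ rises faster than his model says, and this enlarges the error.

The trap turns this feedback into a loop with four stages.

1. The learner drifts up the ridge with an accurate model.
2. He reaches the abrupt step. A small error feeds on itself and carries him across before his estimates can adjust.
3. His error is now large, and it drives him along (3.7) to $\hat x$, where the payoff is lower. The error dies out.
4. He follows the true gradient again. He descends the gradual step slowly enough to keep his model accurate, and rejoins the ridge behind his starting point.

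The long approach along the ridge erases small disturbances, so the loop survives noise.

## 5. CONCLUDING REMARKS

The ability of a linear model to match levels and slopes identifies the right steady state. Whether learning must reach it depends on the curvature of the objective in the outcome, which the decision maker can check before he sees any data.

Part (2) is a worst-case statement. The outcome function has large derivatives, the experiments must be small relative to its features, and the action set may be small. The loss in (2.2) is measured against the range of payoffs on that set. We do not characterize the case of one instrument and several outcomes when (Q) fails.

Both parts concern the recursion (2.1). They do not cover the equal-weight least squares estimator that appears in Section 5 of Cho and Libgober (2025). Nor does part (2) say that the optimum cannot be learned by other means. Stochastic gradient methods for composite objectives, such as that of Ghadimi, Ruszczyński, and Wang (2020), take regularized steps and need no condition like (Q). The failure belongs to a decision maker who averages his local estimates and best responds to the result.

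## APPENDIX A. PROOF OF THEOREM 2.3

A.1. **Outline of Proof.** Section A.2 relates the recursion to a differential equation. Section A.3 proves part (1). Sections A.4–A.6 prove Proposition 3.1, and Section A.7 deduces part (2). Section A.8 proves Corollary 2.4. Until Section A.8, the letters $c$ and $C$ denote positive constants that may change from line to line.

A.2. **Preliminaries.** Let $\tau_t=a_1+\dots+a_t$, and put $\hat L(\tau)=L_t$ for $\tau_t\le\tau<\tau_{t+1}$.

**Lemma A.1.** *Let $N$ be a compact set of linear models, $\varrho>0$ and $T\ge1$. Let $F$ be a Lipschitz vector field on the closed $2\varrho$-neighborhood $N'$ of $N$. There is $\eta>0$, depending only on these data, with the following property.*

*Suppose that $N'\subset\mathcal B$, and that $|U_t|\le\bar U$ and $|\mathbb E_{t-1}U_t-F(L_{t-1})|\le\eta$ whenever $L_{t-1}\in N'$. Let $t_0$ be large in terms of these data, $\bar U$ and $\lambda$. Then, with probability at least $1-\lambda$, the following holds for all $\tau\ge0$ and $S\le T$. If the solution $\Lambda$ of $\dot\Lambda=F(\Lambda)$ with $\Lambda(0)=\hat L(\tau)$ stays in $N$ on $[0,S]$, then $|\hat L(\tau+u)-\Lambda(u)|\le\varrho$ for all $u\in[0,S]$.*

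*Proof.* The variables $D_t=(U_t-\mathbb E_{t-1}U_t)\mathbf 1\{L_{t-1}\in N'\}$ are bounded martingale differences. For each $n$, the indices $t>n$ with $\tau_t\le\tau_n+T+1$ satisfy $\sum a_t^2\le(T+1)a_{n+1}$. Apply the maximal Azuma–Hoeffding inequality to each coordinate. The probability that a partial sum of $a_tD_t$ over these indices exceeds $\eta$ in norm is at most $Ce^{-c/a_{n+1}}$. The sum of these bounds over $n$ tends to zero as $t_0\to\infty$.

Suppose that none of these events occurs, and that $a_1\bar U\le\varrho$. Up to and including the first time that the distance exceeds $\varrho$, the iterates lie in $N'$ and are not projected. Gronwall's inequality bounds the distance up to that time by $C(\eta+a_1)$, where $C$ depends only on $F$ and $T$. Choose $\eta$ and then $t_0$ to make this smaller than $\varrho$. □

A.3. **Convergence and Stability.** Fix a regular environment. By compactness, the functions $\Pi_L$ are uniformly strongly concave on $K$. Adding the first-order inequalities for two models shows that $b(\cdot)$ is Lipschitz, so (3.2) has a Lipschitz right side. A solution is a convex combination of its initial model and tangent models. Thus $\mathcal B$ and its interior are forward invariant.

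**Lemma A.2.** *The only rest point of* (3.2) *is $L^*=T_{p^*}$, and it is locally asymptotically stable. If* (Q) *holds on $\Omega$, every solution in $\mathcal B$ converges to $L^*$.*

*Proof.* A rest point is a tangent model $T_p$ with $b(T_p)=p$. Since $\nabla\Pi_{T_p}(p)=\nabla\Pi(p)$, this holds exactly when $p=p^*$.

Let $m=W_q(L(b),b)$ and $H=-\nabla^2\Pi_L(b)$. At the rest point, $\nabla^2\Pi=-H+\sum_jm_j\nabla^2\psi_j$. By the implicit function theorem, the derivative of $p\mapsto b(T_p)$ at $p^*$ is
$$H^{-1}\sum_jm_j\nabla^2\psi_j=I+H^{-1}\nabla^2\Pi.$$
The derivative of $L\mapsto T_{b(L)}$ at $L^*$ has the same nonzero eigenvalues. Each eigenvalue of the linearization of (3.2) is therefore $-1$ or an eigenvalue of $H^{-1}\nabla^2\Pi(p^*)$. All are negative.

Now assume (Q) and take any solution. Let $\beta=DL$, $\Gamma=W_{qq}\beta+W_{qp}$, and $n=\nabla\Pi_L(b)=\beta^\top m+W_p$. The functions $b,m,n,r$ are Lipschitz in time. By (3.3), almost everywhere,
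$$\dot m=W_{qq}r+\Gamma\dot b,\qquad \dot n=g^\top m+\Gamma^\top r-H\dot b.$$
Optimality gives $n(\tau)\cdot(b(\tau')-b(\tau))\le0$ for all $\tau,\tau'$. Letting $\tau'\to\tau$ from both sides gives $n\cdot\dot b=0$. Adding the inequality with the two times interchanged gives $\dot n\cdot\dot b\ge0$. Hence $V=\Pi_L(b)$ satisfies $\dot V=m\cdot r$ and
$$\ddot V=\dot m\cdot r+m\cdot(-r+g\dot b)=-\dot V+r^\top W_{qq}r+\dot b^\top H\dot b+\dot n\cdot\dot b.$$

Write $r=f+(m\cdot r)m/|m|^2$, where $f\cdot m=0$. By compactness, $r$ is bounded and $|m|$ is bounded away from zero. Thus (Q) gives $r^\top W_{qq}r\ge-C|\dot V|$, and
$$\ddot V\ge-C|\dot V|+c|\dot b|^2. \tag{A.1}$$
By comparison with the equation $\dot u=-C|u|$, once $\dot V$ is nonnegative it remains so. Therefore $V$ is monotone on each of at most two intervals. Since $V$ is bounded, $\int_0^\infty|\dot V|<\infty$. Since $\dot V$ is also bounded, integrating (A.1) gives $\int_0^\infty|\dot b|^2<\infty$.

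The last two equations of (3.3) now have square integrable forcing terms, so $r,g\to0$. Every limit point of the solution is a rest point, and hence equals $L^*$. □

To prove part (1), fix $\psi_0\in\Psi$ and a small $\mu'>0$. By Lemma A.2, there is a closed ball $A_0\subset\operatorname{int}\mathcal B$ around $L^*$ from which solutions stay within $\mu'$ of $L^*$. There is also a time $T\ge1$ at which all solutions from $A_0\cup\{L_0\}$ are in the ball of half the radius. Their arcs up to time $T$ form a compact set $N\subset\operatorname{int}\mathcal B$. Choose $\varrho$ below $\mu'$ and below half the radius of $A_0$, with $N'\subset\mathcal B$.

By (3.1), Lemma A.1 applies, with the mean dynamics of $\psi_0$, to all small $\sigma$ and all $\psi$ in a neighborhood of $\psi_0$. On its event, induction gives $\hat L(jT)\in A_0$ for all $j\ge1$, and $|\hat L(\tau)-L^*|\le2\mu'$ for $\tau\ge T$. The unique optimal plan is continuous in $\psi$. Taking $\mu'$ and the neighborhood small proves the claim on that neighborhood. Finitely many such neighborhoods cover $\Psi$.

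A.4. **Slow Motion.** We turn to the canonical problem, with $\Pi$ given by (3.9). The *slow equation* is
$$x'=H(\nabla Z(x))^{-1}(v-Jx^\perp). \tag{A.2}$$

**Lemma A.3.** *Let $Z$ be a smooth function, independent of $\kappa$, with $\partial_2Z\ge1$. Fix $x^0$. For all $\rho>0$ below a bound that depends only on $Z$ and $x^0$, the following holds for each $\alpha$ and $J$, uniformly over solutions of* (3.6) *that start within $\rho$ of $(x^0,\nabla Z(x^0),0)$.*

*For small $\kappa$, $b$ stays within $2\rho$ of $x^0$ until time $\kappa^{-1/2}$. Let $x(t)$ solve* (A.2) *from $b(\kappa^{-1/2})$. At time $\kappa^{-1/2}+t/\kappa$, the quantities $b-x(t)$, $g$ and $r$ tend to zero as $\kappa\to0$. The convergence is uniform while $t$ and the slow path stay in given compact sets.*

*Proof.* Let $E=|g|+|r|$. While $b$ is in a fixed compact set and $E\le\frac12$, the matrix $H(s)^{-1}$ is bounded. Equations (3.6) and $\dot g=-g+\nabla^2Z\,\dot b$ give
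$$|\dot b|\le CE^2+C_J\kappa,\qquad \dot E\le-E+CE^2+C_J\kappa$$
almost everywhere, where $C$ does not depend on $\alpha$ or $J$. For small $\rho$ and $\kappa$, it follows that $E\le C\rho e^{-\tau/2}+2C_J\kappa$. The displacement until time $\kappa^{-1/2}$ is thus at most $C\rho^2+o(1)<\rho$. Afterwards $E=O(\kappa)$, and
$$\dot b=\kappa H(\nabla Z(b))^{-1}(v-Jb^\perp)+O(\kappa^2).$$
Gronwall's inequality in the time $\kappa\tau$ completes the proof. □

For $Z=x_2$ we have $H=I$, and (A.2) has the solution
$$x^\parallel(t)=x^\parallel(0)+t,\qquad x^\perp(t)=e^{-Jt}x^\perp(0). \tag{A.3}$$
Let $Z^0$ be (3.8) with $w$ replaced by the constant $w_0$. It does not depend on $\kappa$, and it agrees with $Z$ on the open set $O=\{x_1<-\ell/2\}\cup\{x_2<0\}$.

**Lemma A.4.** *There are $\alpha>0$ and a closed ball $B$ around $\hat x$ such that, for all large $J$, every solution of* (A.2) *for $Z^0$ that starts in $B$ stays in $O$ until it reaches a point with $x^\parallel=-\ell/4$ and $|x^\perp|\le Ce^{-J\ell/4}$. The paths and their durations are bounded, and $C$ does not depend on $J$.*

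*Proof.* First follow $x'=-H(s)^{-1}e_2$ from $\hat x$, where $s=\nabla Z^0(x)$. For $x_1<0$ we have $-1\le s_1\le0$ and $s_2\ge1$, and
$$x_1'=\frac{s_1}{s_2}\le0,\qquad x_2'=-\frac{1+s_1^2}{s_2^2}<0,\qquad (Z^0)'=-\frac1{s_2}.$$
While $x_2\ge0$ we have $Z^0\ge0$, and $|x_1'|\le|(Z^0)'|$. The path is therefore bounded. It crosses $x_2=0$ transversally in finite time, with $x_1\le-\ell$ throughout.

Replace $e_2$ by $\nu=e_2\cos\alpha-e_1\sin\alpha$. For small $\alpha>0$, the path still crosses transversally, with $x_1<-3\ell/4$ throughout. Fix such an $\alpha$ with $\cos\alpha\ge\frac34$. This path lies in the plane of the first two coordinates. Along it, $x^\perp=(\nu\cdot x)\nu$ and $\nu\cdot x\ge\frac34\ell\sin\alpha$. After a change of time, it therefore solves $x'=-H^{-1}x^\perp$.

In the time $Jt$, equation (A.2) reads $x'=H^{-1}(v/J-x^\perp)$. By continuous dependence, there is a ball $B$ such that, for all large $J$, solutions from $B$ stay in a fixed bounded subset of $\{x_1<-2\ell/3\}$ until they reach $x_2=0$.

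Restart time at that point, so that $x^\parallel(0)\le-\ell/2$. The path (A.3) has
$$x_2(t)=\sin\alpha\,\big(t+x^\parallel(0)(1-e^{-Jt})\big).$$
It reaches $x^\parallel=-\ell/4$ at a bounded time $t_1\ge\ell/4$. The function $x_2(t)$ is convex, vanishes at $0$, and is negative at $t_1$ for large $J$. It is therefore negative on $(0,t_1]$. Since $Z^0=x_2$ there, (A.3) is the continuation of the solution. □

A.5. **Crossing the Step.**

**Lemma A.5.** *Fix $\alpha$ and $J$. Suppose that a solution of* (3.6) *for* (3.8)–(3.9) *is at $b=\bar x$, where*
$$\bar x_2=0,\quad |\bar x|\le\frac{\min(\ell,1)}{20},\quad J|\bar x^\perp|\le\frac{\sin\alpha}2,\quad |s-e_2|+|r|\le\kappa^6.$$
*For small $\kappa$, it reaches $b_2=\kappa^2$ within time $O(\kappa)$. Its state is then $(\bar x,e_2,h(\bar x))+o(1)$, uniformly as $\kappa\to0$.*

*Proof.* Evaluate $\phi$ and $\phi'$ at $b_2/\kappa^2$. Put
$$G=\kappa^{-2}\phi'+\phi,\qquad \tilde Z=Z-x_2,\qquad \tilde s=s-e_2,\qquad \tilde\zeta=\tilde Z(b)-r.$$
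Then $\dot{\tilde s}=\nabla\tilde Z-\tilde s$ and $\dot{\tilde\zeta}=r+\tilde s\cdot\dot b$. Consider the maximal time interval on which $b_2\le\kappa^2$ and
$$|b-\bar x|\le\kappa,\qquad |\tilde s|\le\kappa^{1/4}\min(G,1)+\kappa^5,\qquad |\tilde\zeta|\le\kappa^{1/4}\phi+\kappa^5. \tag{A.4}$$
These inequalities are strict initially. We show that they remain strict.

On this interval, $w=\kappa^2$ and $0.8\le h\le1.2$. Since $\nabla\tilde Z=h\kappa^{-2}\phi'e_2+\phi(e_2-e_1)$, we have $\partial_2\tilde Z\ge0.8G$ and $|\nabla\tilde Z|\le2G$. Also $\partial_2\Pi\ge\frac14\kappa\sin\alpha$ and $|\nabla\Pi|\le2\kappa$. From (A.4) and $G\le C\kappa^{-2}$,
$$H=I+O(\kappa^{1/4}),\qquad rg=h\phi\nabla\tilde Z+O(\kappa^{1/4}\phi G+\kappa^3).$$
Consequently, for small $\kappa$,
$$\dot b_2\ge c(\phi G+\kappa),\qquad |\dot b|\le C\dot b_2.$$
The interval thus has length at most $C\kappa$, and $|b-\bar x|\le C\kappa^2$.

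All integrals below run from the start of the interval to the current time. Since $\phi$ is nondecreasing, $\int G\,db_2\le2\phi$. Splitting at $\phi=\kappa^{3/2}$ gives
$$\int G\,d\tau\le C\int\frac{G\,db_2}{\phi G+\kappa}\le C\Big(\frac{2\kappa^{3/2}}{\kappa}+\frac{\kappa^2}{\kappa^{3/2}}\Big)\le C\kappa^{1/2}.$$
While $b_2\le\kappa^2/2$, $G$ is nondecreasing, so we also have $\int G\,d\tau\le C\kappa G$. Afterwards $G\ge\frac12$. Hence
$$|\tilde s|\le\kappa^6+2\int G\,d\tau\le\kappa^6+C\kappa^{1/2}\min(G,1).$$
Finally, $|r|\le2\phi+\kappa^5$, so
$$|\tilde\zeta|\le\kappa^6+\int|r|\,d\tau+C\int|\tilde s|\,db_2\le C\kappa^6+C\kappa^{1/2}\phi.$$
For small $\kappa$, all inequalities in (A.4) are strict. The interval therefore ends at $b_2=\kappa^2$, where $\phi=1$ and $r=h(b)-\tilde\zeta$. □

A.6. **Closing the Loop.** We prove Proposition 3.1. Take $\alpha$ and $B$ from Lemma A.4. Choose $\rho_1$ small enough for Lemma A.3 with $(Z^0,\hat x)$, and such that the closed $2\rho_1$-ball around $\hat x$ lies in $B\cap\{x_1<-\ell/2\}$. Choose a time $S$ at which the reference path (3.7) is within $\rho_1/2$ of its limit $(\hat x,\nabla Z^0(\hat x),0)$.

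Let $A$ have radius $\rho\le\min(\ell,1)(\sin\alpha)/100$, small enough for Lemma A.3 with the function $x_2$ and the point $-\ell v/4$. We then take $J$ large, and finally $\kappa$ small. All estimates below are uniform over initial states in $A$.

*Stage 1.* While $b_2<0$, we have $Z=x_2$. By Lemma A.3, $b$ follows a path (A.3) that starts within $2\rho$ of $-\ell v/4$. That path has $x_2\le-\frac1{20}\ell\sin\alpha$ for $t\le\ell/8$, and $x_2\ge\frac12\ell\sin\alpha$ at $t=\ell$. Thus $b$ first reaches $b_2=0$ at a time between $\ell/(8\kappa)$ and $2\ell/\kappa$. The point of arrival $\bar x$ satisfies
$$|\bar x^\perp|\le2\rho e^{-J\ell/8}+o(1),\qquad |\bar x^\parallel|\le|\bar x^\perp|/\sin\alpha.$$
So $|\bar x|$ and $J|\bar x^\perp|$ can be made as small as we wish. During this stage $\dot g=-g$, $\dot r=-r+g\cdot\dot b$, and $\dot b$ is bounded. Hence $|g|+|r|\le C(1+\tau)e^{-\tau}\le\kappa^6$ on arrival.

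*Stage 2.* Lemma A.5 applies. The solution reaches $b_2=\kappa^2$ in a state as close to $(0,e_2,1)$ as we wish.

*Stage 3.* From this state, solve (3.6) for time $S$ with the affine function $1-x_1+2x_2$ in place of $Z$. This solution and its velocity are as close to those of the reference path as we wish. In particular, $\dot b_1<0$ and $\dot b_2>0$, and $b_2>w_0$ whenever $b_1\le-\ell/4$. It therefore stays in $\{x_1<\frac12,\ x_2\ge w(x_1)\}$, where $Z$ and its gradient agree with those of the affine function. So it is the actual solution, and it ends within $\rho_1$ of $(\hat x,\nabla Z^0(\hat x),0)$.

*Stage 4.* Apply Lemmas A.3 and A.4 with $Z^0$. For fixed $J$, the slow paths lie in a compact subset of $O$, so for small $\kappa$ the solutions for $Z^0$ and $Z$ coincide. After a time of order $1/\kappa$, the state is within $Ce^{-J\ell/4}+o(1)<\rho/2$ of $(-\ell v/4,e_2,0)$.

Stages 1 and 3 give the two required visits. Once $\kappa$ is fixed, the durations and states are bounded. Finally, $\dot s_2\ge1-s_2$ keeps $s_2\ge\frac12$. □

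A.7. **General Objectives.** We prove part (2) in four steps.

*Step 1: Magnification.* Let $(q^0,p^0)$ be the given plan, $\beta$ the slope of a supporting model, and $m=W_q(q^0,p^0)$. Since (Q) fails, there is a basis $f_1,\dots,f_k$ of $\mathbb R^k$ with
$$m\cdot f_1=1,\qquad m\cdot f_j=0\ \ (j\ge2),\qquad f_2^\top W_{qq}f_2=-1.$$
Let $\mathsf Q$ be the Hessian form of $W$ at the plan. It is negative definite on the graph $\{(\beta u,u)\}$. The vectors of the graph that are $\mathsf Q$-orthogonal to $(f_2,0)$ form a subspace of dimension at least $d-1$. Choose vectors $(\beta u_i,u_i)$, $i\ne2$, in that subspace that are orthonormal for $-\mathsf Q$. Complete the $u_i$ to a basis of $\mathbb R^d$ by any $u_2$.

For $\theta>0$, introduce coordinates by
$$p=p^0+\theta\sum_{i\ne2}x_iu_i+\theta^2x_2u_2,\qquad q=q^0+\beta(p-p^0)+\theta zf_2+\theta^2\Big(yf_1+\sum_{j\ge3}y_jf_j\Big). \tag{A.5}$$
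Since $W_p+\beta^\top m=0$, the linear term of $W$ is exactly $\theta^2y$. By the choice of bases and the continuity of $\nabla^2W$,
$$W^\theta:=\theta^{-2}\big(W-W(q^0,p^0)\big)\longrightarrow W^0\qquad\text{as }\theta\to0, \tag{A.6}$$
in $C^2$ on compact sets. The change of coordinates acts affinely on linear models and preserves tangent models and best responses. Hence (3.1) and (3.2) retain their form. We work in the new coordinates.

*Step 2: A trap in the space of models.* For $W^0$, models with $s_2>0$ have smooth coordinates $(b,s,r,\iota)$. Here $\iota$ collects the intercept of $y$ and the coefficients of any further outcomes. It does not enter (3.6), and $\dot\iota+\iota$ is a continuous function of $b$. Let $R_0>0$ bound that function on the arcs of Proposition 3.1. If $|\iota(0)|\le4R_0$, then $|\iota|\le4R_0$ along the arc, and $|\iota|\le3R_0$ after time $1$.

Thus every solution from $A^+=A\times\{|\iota|\le4R_0\}$ reaches a fixed compact set $A^-\subset\operatorname{int}A^+$ at a time in $[1,T]$. Let $N\subset\{s_2\ge\frac12\}$ be a compact set of models containing these arcs. Write $b^0$ for the unconstrained best response and $F$ for the vector field (3.2) of the canonical problem. Choose $\varrho$ so small that:

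- the closed $\varrho$-neighborhood of $A^-$ lies in $A^+$;
- $s_2\ge\frac14$ on $N'$;
- $b^0$ varies by less than $\ell/20$ over distances of at most $\varrho$ in $N'$.

Take $\eta$ from Lemma A.1, and take $R>\max_{N'}|b^0|$.

*Step 3: A regular environment.* For $M>R$, define
$$\Pi^M(x)=\kappa\Big(x^\parallel-\frac{(x^\parallel)^2}{2M}-\frac J2|x^\perp|^2\Big),\qquad K=\{-R\le x^\parallel\le2M,\ |x^\perp|\le R\}.$$
Let $\psi$ be given by (3.5), with $\Pi^M$ in place of $\Pi$. The function $\Pi^M$ is strongly concave and has an interior maximum $\kappa M/2$. On $\{|x|\le R\}$, it exceeds $\min_K\Pi^M$ by an amount that is bounded independently of $M$. Fix $M$ so large that this excess is less than $\mu/2$ times the range of $\Pi^M$ on $K$, and that the change from $\Pi$ to $\Pi^M$ moves $F$ by less than $\eta/3$ on $N'$.

Let $\mathcal B$ be the closed $\frac18$-neighborhood of the convex hull of $N'\cup\{T_x:x\in K\}$. Then (R2) holds, and $s_2\ge\frac18$ on $\mathcal B$. Under $W^0$, the perceived Hessians $-H(s)$ are therefore uniformly negative definite. By (A.6), for small $\theta$:

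- (R1) holds, since $\Omega$ is open and all the plans involved approach $(q^0,p^0)$ in the original coordinates.
- The true payoff is $C^2$-close to $\Pi^M$ on $K$. It thus has a negative definite Hessian, satisfies (R3), and satisfies the inequality in (2.2) on $\{|x|\le R\}$.
- The best response on $K$ is uniformly close to $b^0$ on $N'$. In particular, it is within $\ell/20$ of $b^0$ and has norm less than $R$, and the mean dynamics are within $2\eta/3$ of $F$.

Fix such a $\theta$.

*Step 4: The recursion.* By (3.1), Lemma A.1 applies for all small $\sigma$ and then all large $t_0$. Let $L_0\in\operatorname{int}A^+$. On the event of the lemma, $\hat L$ follows an arc to within $\varrho$ of $A^-$, and so is again in $A^+$. By induction, it stays in $N'$ forever and completes infinitely many loops.

Hence $|b_t|<R$ for all $t$, which gives interiority and (2.2). In each loop, the first coordinate of the action is at least $-3\ell/20$ in one period and at most $-8\ell/20$ in another. Thus $b_t$ does not converge. □

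A.8. **Monopoly.** We prove Corollary 2.4. Here $W_q=p-\nabla C(q)$ and $W_{qq}=-\nabla^2C(q)$, which gives (a).

For (b), take $q\gg0$ with $\nabla^2C(q)\ne0$. The vectors with $f^\top\nabla^2C(q)f>0$ form a dense open set, so one of them has coordinates of both signs. It is orthogonal to some $m\gg0$. At $p=\nabla C(q)+m$, condition (Q) fails. The slope $\beta=-\operatorname{diag}(q_i/m_i)$ supports this plan, because $q+\beta^\top m=0$ and $2\beta-\beta\,\nabla^2C(q)\,\beta$ is negative definite.

For (c), take $q^0=(1,1)$, $p^0=(2,2)$ and $\beta=-I$. In Step 1, we may choose
$$f_1=\tfrac12(1,1),\qquad f_2=\tfrac1{\sqrt2}(1,-1),\qquad u_1=\tfrac1{\sqrt6}(1,1),\qquad u_2=-f_2.$$
By (A.5), the Jacobian of demand in the orthonormal basis $\big((1,1)/\sqrt2,\ f_2\big)$ is
$$\begin{pmatrix}-1+O(\theta)&O(1)\\ O(1)&-1-\theta^{-1}\partial_2Z\end{pmatrix},$$
uniformly on $K$. Since $\partial_2Z\ge1$, its symmetric part is negative definite for small $\theta$. In the original basis, both cross-price effects equal $\partial_2Z/(2\theta)+O(1)>0$. Demand is close to $(1,1)$ on $K$, and hence positive. □
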